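# Single Machine Scheduling with Controllable Processing Times: A Short Derivation of the Efficiency Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ jobs that are available at time zero on one machine and can be shortened at non-negative linear cost. Each job has a non-decreasing piecewise linear completion cost, and these costs are listed explicitly with $L$ pieces in total. Shakhlevich, Shioura and Strusevich used submodular optimization to find the trade-off between the maximum completion cost and the total compression cost in $O(n^3L)$ time. We give a short self-contained proof of their theorem. The least compression cost is a weighted sum of $n$ maximum tardiness values, and this sum can be evaluated for all cost bounds at once by merging sorted lists. The same argument improves the bound to $O(n^2L\log^2 n)$ arithmetic operations and comparisons.

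*Keywords:* Single machine scheduling; Controllable processing times; Efficiency frontier; Upper envelope

## 1. Introduction

When jobs can be shortened at a price, a planner needs to know how much each improvement of the schedule will cost. This question arises in subcontracting and in imprecise computation; see the review [9]. We study it for one machine and a general bottleneck objective.

The jobs of $N=\{1,\dots,n\}$, $n\ge 2$, are available at time zero. A *schedule* consists of processing times $p_j\in[\underline p_j,\overline p_j]$, where $\underline p_j\ge0$, and a sequence in which the jobs run without preemption or idle time. Job $j$ is *compressed* by $h_j=\overline p_j-p_j$ and completes at time $C_j$. The two objectives are

$$F=\max_{j\in N}f_j(C_j),\qquad K=\sum_{j\in N}\alpha_jh_j,$$

where all $\alpha_j\ge0$.

Each $f_j$ is non-decreasing on $[\underline p_j,P]$, where $P=\sum_k\overline p_k$. It is given by its value at $\underline p_j$ and a sorted list of $m_j\ge1$ linear pieces on intervals of the form $(t',t'']$. Horizontal pieces and upward jumps are allowed. We put $L=\sum_jm_j$ and count arithmetic operations and comparisons at unit cost.

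A schedule is *Pareto optimal* if no other schedule improves one objective without worsening the other. Problem $1|p_j=\overline p_j-h_j|(F,K)$ asks for the *efficiency frontier*, the set of pairs $(F,K)$ of all Pareto optimal schedules, described by its break-points.

We briefly recall the earlier results. Van Wassenhove and Baker [10] treat totally ordered cost functions and introduce the conversion of a bound on $F$ into deadlines. Hoogeveen and Woeginger [3] solve the piecewise linear problem with zero lower bounds in $O(n^4L^2)$ time. The related trade-off between preemptive total late work and maximum tardiness is studied by Chen et al. [1].

The closest work is that of Shakhlevich, Shioura and Strusevich [6], whose Theorem 4 solves the general problem in $O(n^3L)$ time. They use a segment intersection algorithm to cut the range of $F$ into $O(nL)$ stripes, each with a fixed job order. In each stripe they obtain a linear program over a submodular polyhedron intersected with a box. They reduce it to a program over a base polyhedron and solve that by the greedy formula. We know of no later improvement of this bound or simplification of its proof.

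Our proof needs neither the stripes nor the theory of submodular systems. It rests on two elementary lemmas, both proved in full, whose ingredients have the following origins.

- Lemma 1 is the closed-form solution of [6, Theorem 2 and Corollary 1], rewritten in terms of tardiness and proved directly. The proof specializes the greedy argument of Edmonds [2] to nested sets. For equal weights and zero lower bounds, the lemma amounts to the formula of Potts and Van Wassenhove [5] for preemptive total late work. Frontiers for parallel machines are also assembled from closed forms of this type in [8].
- Lemma 2 is the standard divide-and-conquer construction of an upper envelope, with a size bound weaker than the best known; see Sharir and Agarwal [7].

What we add is the observation that the closed form can be written without reference to a job order. It can therefore be evaluated once, over the whole range of $F$.

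Section 2 derives the formula, Section 3 evaluates it and proves the theorem, and Section 4 concludes.

## 2. Bicriteria Problem: A Formula for the Compression Cost

Number the jobs so that $\alpha_1\ge\dots\ge\alpha_n$, and put $\alpha_{n+1}=0$. For a vector $x$ and a set $D\subseteq N$, write $x(D)=\sum_{k\in D}x_k$.

Every schedule has $F\ge y_0:=\max_jf_j(\underline p_j)$. For $y\ge y_0$ define

$$d_j(y)=\max\{t\in[\underline p_j,P]: f_j(t)\le y\},\qquad D_j(y)=\{k\in N: d_k(y)\le d_j(y)\}.$$

The maximum exists because $f_j$ is non-decreasing and left-continuous. A schedule has $F\le y$ exactly when every job $j$ meets the deadline $d_j(y)$. We omit the argument $y$ while it is fixed.

Processing times $p$ admit a sequence that meets all deadlines if and only if

$$p(D_j)\le d_j\qquad(j\in N).\tag{1}$$

This is Jackson's earliest due date (EDD) rule [4]. The condition is necessary because the last job of $D_j$ completes no earlier than $p(D_j)$ and is due by $d_j$. It is sufficient because, in order of non-decreasing deadlines, only jobs of $D_j$ precede $j$. Call $p$ *feasible* if it satisfies (1) and $\underline p\le p\le\overline p$.

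For $0\le i\le n$ put

$$q^i=(\overline p_1,\dots,\overline p_i,\underline p_{i+1},\dots,\underline p_n),\qquad
T_i=\max\Big\{0,\ \max_{j\in N}\big(q^i(D_j)-d_j\big)\Big\}.\tag{2}$$

Thus $T_i$ is the maximum tardiness of the EDD sequence when the $i$ most expensive jobs are left intact and all others are fully compressed.

**Lemma 1.** *Let $y\ge y_0$. A schedule with $F\le y$ exists if and only if $T_0(y)=0$. In that case the least compression cost of such a schedule is*

$$K^*(y)=\sum_{i=1}^n(\alpha_i-\alpha_{i+1})\,T_i(y).\tag{3}$$

*It is attained by the EDD sequence with $h_i=T_i(y)-T_{i-1}(y)$.*

**Proof.** A feasible vector exists exactly when $q^0=\underline p$ is feasible, that is, when $T_0=0$. Assume this, and write $H_i=h_1+\dots+h_i$. Summation by parts gives

$$K=\sum_{i=1}^n(\alpha_i-\alpha_{i+1})H_i,$$

with non-negative coefficients. It therefore suffices to show that every feasible vector has $H_i\ge T_i$ for all $i$, and that one feasible vector has $H_i\le T_i$ for all $i$.

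Let $p$ be feasible. The difference $q^i_k-p_k$ equals $h_k$ for $k\le i$ and is non-positive for $k>i$. Hence, for every $j$,

$$q^i(D_j)-d_j\le q^i(D_j)-p(D_j)\le H_i.$$

Since also $H_i\ge0$, we get $T_i\le H_i$.

Now start from $p=\underline p$ and, for $i=1,\dots,n$ in turn, raise $p_i$ as far as feasibility allows. Consider $p$ just after step $i$, when $H_i$ has reached its final value. If $H_i=0$, then $H_i\le T_i$.

Otherwise, each job $k\le i$ with $h_k>0$ was stopped by a *tight* set containing it, that is, a set $D_j$ with $p(D_j)=d_j$. Tight sets stay tight as $p$ grows. The sets $D_j$ are nested, so the largest tight set $D_j$ contains all these jobs $k$. They are exactly the jobs on which $p$ and $q^i$ differ, so

$$H_i=q^i(D_j)-p(D_j)=q^i(D_j)-d_j\le T_i.\qquad\square$$

The function $K^*$ determines the frontier. It is non-increasing on the set $Y=\{y\ge y_0:T_0(y)=0\}$, which is the half-line starting at the least attainable value of $F$. A Pareto optimal schedule with $F=y$ must have $K=K^*(y)$, and moreover

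$$K^*(y')>K^*(y)\quad\text{for all } y'\in Y \text{ with } y'<y.\tag{4}$$

Conversely, if $y\in Y$ satisfies (4), then every schedule with $F<y$ costs more than $K^*(y)$. The schedule of Lemma 1 then has $F=y$ and is Pareto optimal. So the frontier is the graph of $K^*$ over $Y$, with each horizontal part reduced to its left end.

## 3. Bicriteria Problem: Solution via Merging

We now evaluate (2) and (3) as functions of $y$.

Call a function $u$ on $[y_0,\infty)$ *piecewise linear* if there are *nodes* $y_0=x_1<\dots<x_s$ such that $u$ is linear on each of the *pieces* $(x_1,x_2),\dots,(x_s,\infty)$. The least such $s$ is the *size* $|u|$. We store the sorted nodes, the value at each node and the formula on each piece. Jumps and ties then need no special treatment.

Given $u$ and $v$, merge their lists of nodes. Between consecutive nodes, $u-v$ either vanishes identically or has at most one zero. One pass therefore produces $u+v$, $\max\{u,v\}$, or the $0$–$1$ indicator $[u\le v]$, in $O(|u|+|v|)$ time. Superfluous nodes are discarded during the pass. The sum has size at most $|u|+|v|$, and the indicator has size at most $2(|u|+|v|)$.

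**Lemma 2.** *Let $u_1,\dots,u_r$, $r\ge2$, be piecewise linear functions of total size $M$.*

*(a) Their sum has size at most $M$ and can be found in $O(M\log r)$ time.*

*(b) Their maximum has size $O(M\log r)$ and can be found in $O(M\log^2r)$ time.*

**Proof.** Split the family into two halves, treat each half recursively, and merge the two results. There are $\lceil\log_2r\rceil$ levels, and the calls on one level involve disjoint subfamilies. For the sum, each level takes $O(M)$ time, which proves (a).

For (b), let $u$ and $v$ be the maxima of the two halves. The nodes of $u_1,\dots,u_r$ divide the axis into open intervals, which we call *cells*. Cutting the pieces of $u$ and $v$ at these nodes leaves at most $|u|+|v|+2M$ pieces in all.

On a cell every $u_k$ is linear, so $u$ and $v$ are convex there. Each of them is thus the maximum of the lines that carry its pieces in the cell. A maximum of $s$ lines has at most $s$ pieces, so within the cell $\max\{u,v\}$ has no more pieces than $u$ and $v$ together. Summing over the cells gives

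$$|\max\{u,v\}|\le|u|+|v|+2M.$$

The same bound holds for each recursive call, with $M$ replaced by the total size of its subfamily. Hence each level adds at most $2M$ to the total size. On every level the total size, and so the merging time, is $O(M\log r)$. $\square$

The algorithm simply follows the formulas.

**Algorithm Frontier**

**Step 1.** Sort the jobs by $\alpha_j$. Find the functions $d_j(y)$ and the indicators $\chi_{jk}(y)=[d_k(y)\le d_j(y)]$ for all $j,k\in N$.

**Step 2.** For $i=0,\dots,n$, use Lemma 2 to find

$$g_{ij}=\sum_{k\in N}q^i_k\,\chi_{jk}-d_j\quad(j\in N),\qquad T_i=\max\{0,g_{i1},\dots,g_{in}\}.$$

**Step 3.** Find the sum (3) and the differences $h_i=T_i-T_{i-1}$. Restrict them to the set $Y$ on which $T_0$ vanishes. Scan $K^*$ from left to right and output the part of its graph that satisfies (4).

Since $g_{ij}=q^i(D_j)-d_j$, Step 2 computes the functions (2). The algorithm is therefore correct by Section 2. It remains to estimate its running time.

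*Step 1.* The graph of $d_j$ is obtained from that of $f_j$ by exchanging the axes. Rising pieces are inverted, jumps become horizontal pieces, horizontal pieces become jumps, and $d_j(y)=P$ for $y\ge f_j(P)$. So $d_j$ has size $O(m_j)$ and is found in $O(m_j)$ time. Then $\chi_{jk}$ has size $O(m_j+m_k)$ and is found within the same bound. As $L\ge n$, the step takes $O(nL)$ time.

*Step 2.* Fix $i$. The summands of $g_{i1},\dots,g_{in}$ have total size

$$O\Big(\sum_{j,k\in N}(m_j+m_k)\Big)=O(nL).$$

By Lemma 2(a), these $n$ functions have total size $O(nL)$ and are found in $O(nL\log n)$ time. By Lemma 2(b), $T_i$ has size $O(nL\log n)$ and is found in $O(nL\log^2n)$ time. Over all $i$, the step takes $O(n^2L\log^2n)$ time.

*Step 3.* The functions $T_i$ have total size $O(n^2L\log n)$. By Lemma 2(a), $K^*$ has size $O(n^2L\log n)$ and is found in $O(n^2L\log^2n)$ time. The differences and the final scan take $O(n^2L\log n)$ time.

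We have proved the following statement.

**Theorem 1.** *Suppose that all $\alpha_j\ge0$ and that the functions $f_j$ are non-decreasing, piecewise linear and explicitly given as in Section 1, with $L$ pieces in total. Then problem $1|p_j=\overline p_j-h_j|(F,K)$ is solvable in $O(n^2L\log^2n)$ time, and in particular in $O(n^3L)$ time. The output is the efficiency frontier, with its $O(n^2L\log n)$ break-points in sorted order, together with optimal compression amounts as piecewise linear functions of $F$.*

A schedule for the frontier point with $F=y$ is obtained by compressing each job $j$ by $h_j(y)$ and sorting the jobs by $d_j(y)$.

Theorem 1 contains Theorem 4 of [6], with arbitrary lower bounds $\underline p_j$. Within a stripe, the rank function of [6] takes the value $\overline p_1+\dots+\overline p_i-T_i(y)$ on the $i$ most expensive jobs, so the two algorithms compute the same quantities. In [6], each of these $n$ envelopes is rebuilt in each of the $O(nL)$ stripes, at a cost of $O(n)$ each time. Here each envelope is built once, which accounts for the better running time.

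## 4. Conclusion

For a bound $y$ on the maximum cost, the least total compression of the $i$ most expensive jobs is a maximum tardiness, and one schedule attains these minima for all $i$ together. The efficiency frontier is therefore read off from an explicit expression in sums, comparisons and maxima of the deadline functions. Evaluating this expression by merging gives the theorem of [6] with a smaller running time. We have not revisited the faster algorithms given in [6] for the two single criterion problems, and we do not claim that our bound is best possible.
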